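# Quotient Scores and the Uniqueness of the BDe Criterion for Learning Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The BDeu criterion for Bayesian network structures is sensitive to its hyperparameter and can reward redundant parents. Attempts to repair it with a better prior have lost either decomposability or score equivalence. We prove that this is unavoidable. A Bayesian criterion that is given by one local formula, is score equivalent and is consistent must be BDe. If it also ignores the names of the values, it must be BDeu. Unlike earlier characterizations, ours assumes no parameter independence, no parameter modularity and no prior density. The proof is based on the quotient form of the qNML score. We also show that no nontrivial decomposable criterion, Bayesian or not, is at once score equivalent, regular and normalized, and we obtain a uniqueness result for Gaussian networks.

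## 1 INTRODUCTION

The structure of a Bayesian network is commonly learned by maximizing a score over directed acyclic graphs. Two properties of the score are particularly useful. *Decomposability* lets search algorithms work with one node and its parents at a time. *Score equivalence* ensures that graphs expressing the same independencies are not ranked against each other. The standard marginal likelihood with both properties is BDe, usually in its uniform version BDeu (Buntine, 1991; Heckerman et al., 1995).

BDeu has well documented defects. The structure it selects depends strongly on a hyperparameter $\alpha$ (Silander et al., 2007; Steck, 2008). It is also not *regular*: it can prefer additional parents that do not improve the fit (Suzuki, 2017).

The Bayesian remedy would be a better prior, and several have been tried. Averaging over $\alpha$ (Silander et al., 2007) loses decomposability. Averaging locally (Cano et al., 2013), adapting the prior to the observed parent configurations (Scutari, 2016), and using Jeffreys' prior for each conditional distribution all lose score equivalence. This leaves the question of whether *any* other prior keeps both properties. The classical characterization of BDe (Heckerman et al., 1995; Geiger and Heckerman, 1997) does not answer it. It assumes that the parameters are independent a priori, which excludes hierarchical priors from the outset.

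Silander et al. (2018) avoided priors altogether. Their quotient normalized maximum likelihood (qNML) criterion collapses a set of variables into a single variable, and scores a node by the quotient of the probabilities assigned to its collapsed family and to its collapsed parents. The result is decomposable, score equivalent, consistent and regular, but they point out that it need not be a distribution for the data.

In this paper we ask when such a quotient *is* a distribution, and use the answer to settle the question about priors. A network with two copies of the same child turns normalization into the statement that a variance is zero. This forces global parameter independence, and consistency then forces the Dirichlet distribution. The same device shows that normalization is incompatible with regularity, even for codes that depend on the sample size.

We first define the criteria and review the earlier characterizations. We then prove the uniqueness of BDe, followed by the results on regularity and on Gaussian networks. We close with examples showing that none of the main hypotheses can be dropped.

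## 2 BAYESIAN NETWORKS

### 2.1 Notation

Each variable $X_i$ takes values in $\{1,\ldots,r_i\}$, where $r_i\ge2$. A structure is a directed acyclic graph (DAG) $G$, and $G_i$ is the parent set of $X_i$. The data matrix $D$ has $N$ rows and one column $D_i$ for each variable.

A *block* $S$ is a finite list of variables, and $D_S$ consists of its columns. We regard $S$ as a single variable whose values are the configurations of its members. We write $ST$ for the union of disjoint blocks. A *twin* of $T$ is a block of new variables with the same numbers of values as those of $T$.

The simplex of distributions for $S$ is $\Delta_S$. A distribution is *positive* if it has no zero entries. For a vector of counts $m$ we write $|m|=\sum_xm_x$ and $\theta^m=\prod_x\theta(x)^{m_x}$. Marginals are denoted by $\theta_S$ and $m_S$, and unit vectors by $e_x$. Entropy is denoted by $H$ and Kullback–Leibler divergence by $\mathrm{KL}$.

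### 2.2 Scoring Criteria

**Definition 1.** A *decomposable criterion* is a function $f(x\mid y_1,\ldots,y_k)>0$ of a child column $x$ and any number $k\ge0$ of parent columns of the same length. It is symmetric in the parents, and may depend on the number of possible values of each column. The score of $G$ is $\log Q_G(D)$, where

$$Q_G(D)=\prod_if(D_i\mid D_{G_i}).$$

Thus a criterion is one formula, used for every variable regardless of its name and of how many other variables there are. BIC, BDeu, factorized NML (fNML) and qNML are all of this kind.

**Definition 2.** A criterion is

- *score equivalent* if $Q_G=Q_{G'}$ whenever $G$ and $G'$ encode the same independencies;
- *normalized* at sample size $N$ if $\sum_DQ_G(D)=1$ for every DAG $G$, the sum being over matrices with $N$ rows;
- *Bayesian* if every DAG $G$ has a prior $\Pi_G$, not depending on $N$, such that $Q_G(D)=\int P(D\mid G,\theta)\,d\Pi_G(\theta)$;
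- *consistent* if, for i.i.d. rows from any positive distribution faithful to $G$, the probability that $G$ scores strictly higher than every nonequivalent DAG tends to one;
- *label invariant* if permuting the values of a variable does not change it.

The priors $\Pi_G$ may be arbitrary probability measures. No relation between the priors of different graphs is assumed.

The *BDe* criterion is specified by a number $\alpha>0$ and positive distributions $\pi_S$ that agree under marginalization and reordering. Under Definition 1, $\pi_S$ can depend on the variables of $S$ only through their numbers of values. If $D_S$ has counts $m$, put

$$Q(D_S)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+N)}\prod_x\frac{\Gamma(\alpha\pi_S(x)+m_x)}{\Gamma(\alpha\pi_S(x))}.\tag{1}$$

Then BDe has $f(D_i\mid D_{G_i})=Q(D_i,D_{G_i})/Q(D_{G_i})$. *BDeu* is the case of uniform $\pi_S$.

### 2.3 Earlier Characterizations

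*Global* parameter independence says that the conditional probability tables of different nodes are independent a priori. *Local* independence says the same of the rows within a table. Geiger and Heckerman (1997) showed that a prior with a positive density is Dirichlet if it has both properties for both orientations of an arc. Together with parameter modularity, this yields BDe (Heckerman et al., 1995).

Bobecka and Wesołowski (2009) obtained such characterizations by moment methods, without densities. Rusakov and Geiger (2001) studied the densities that global independence alone permits. For Gaussian networks, global independence leads to the Wishart distribution (Geiger and Heckerman, 2002).

All of these results start from an independence property of the prior. Such properties are sufficient for the marginal likelihood to factorize (see also Dawid and Lauritzen, 1993). To rule out other priors we need the converse, since a search algorithm requires only the factorization. To our knowledge, this converse has not been available.

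## 3 QUOTIENT SCORES

Our main result is the following.

**Theorem 1.** *A decomposable criterion is Bayesian, score equivalent and consistent if and only if it is BDe. It is in addition label invariant if and only if it is BDeu.*

That BDe has these properties is well known (Heckerman et al., 1995; Chickering, 2002). We prove the other direction in Sections 3.1–3.4.

### 3.1 Score Equivalent Criteria Are Quotients

Let the criterion be decomposable and score equivalent. All complete DAGs on a block $S$ are equivalent, so they share a value, which we denote by $Q(D_S)$. Put $Q(D_\emptyset)=1$. Placing $X_i$ last in a complete DAG gives

$$f(D_i\mid D_S)=\frac{Q(D_i,D_S)}{Q(D_S)}.\tag{2}$$

This is the form by which Silander et al. (2018) define qNML and Suzuki (2017) defines a Dirichlet quotient score. It also appears in Geiger and Heckerman (2002), and its connection with score equivalence is treated by Studený (2005).

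For disjoint blocks $S,T,U$, the *fork* $T\leftarrow S\to U$ is a DAG that is complete within each block, has all arcs from $S$ to $T$ and to $U$, and has no arcs between $T$ and $U$. For this graph the quotients telescope to

$$Q_G(D)=\frac{Q(D_{ST})\,Q(D_{SU})}{Q(D_S)}.\tag{3}$$

**Lemma 1.** *If the criterion is also normalized at sample size $N$, then $\sum_{D_T}Q(D_{ST})=Q(D_S)$ for all data with $N$ rows.*

*Proof.* Let $z(D_S)=\sum_{D_T}Q(D_{ST})/Q(D_S)$. Apply normalization to a complete DAG on $S$, to a complete DAG on $ST$, and to the fork in which $U$ is a twin of $T$. This gives

$$\sum_{D_S}Q(D_S)\,z(D_S)^k=1,\qquad k=0,1,2.$$

Hence $\sum Q(D_S)(z(D_S)-1)^2=0$, and $z=1$. ∎

### 3.2 Bayesian Quotients Have Independent Parameters

From now until the end of Section 3.4, the criterion is also Bayesian. Then $Q$ is the law of an infinite sequence of rows. If $D_S$ has counts $m$, then

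$$Q(D_S)=M_S(m):=\int\theta^m\,d\mu_S(\theta)$$

for a probability measure $\mu_S$ on $\Delta_S$. Moments determine $\mu_S$, so by Lemma 1 it is the law of $\theta_S$ under $\mu_{ST}$. We write $\mathbb E$ for expectation under these priors. Data containing every value of $S$ have nonzero probability, so $\mu_S$ gives nonzero mass to the positive distributions.

Let $D^N$ denote the first $N$ rows.

**Lemma 2.** *For disjoint blocks $S,T$ and $N'\ge N$,*

$$Q(D_T^N\mid D_S^{N'})=Q(D_T^N\mid D_S^N).$$

*Proof.* Fix a set $B$ of possible values of $D_T^N$, and let $\phi_{N'}=Q(D_T^N\in B\mid D_S^{N'})$. Let $G$ be the fork in which $U$ is a twin of $T$. By (3) at sample size $N'$, under $Q_G$ the matrix $D_S^{N'}$ has law $Q$. Given this matrix, the data of $T$ and $U$ are independent, and each has the conditional law prescribed by $Q$. Therefore

$$Q_G(D_T^N\in B,\ D_U^N\in B)=E_Q[\phi_{N'}^2].$$

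The left side does not depend on $N'$, because $\Pi_G$ does not. Since $\phi_N=E_Q[\phi_{N'}\mid D_S^N]$, we obtain

$$E_Q[(\phi_{N'}-\phi_N)^2]=E_Q[\phi_{N'}^2]-E_Q[\phi_N^2]=0.\qquad∎$$

Suppose that $D_{ST}^N$ has counts $m$ and that the later rows of $D_S^{N'}$ have counts $k$. Lemma 2 then reads

$$\mathbb E[\theta_{ST}^m\,\theta_S^k]=C(m)\,M_S(m_S+k),\qquad C(m)=\frac{M_{ST}(m)}{M_S(m_S)}.\tag{4}$$

In particular, the posterior of $\theta_S$ given $m$ equals its posterior given $m_S$ alone.

**Lemma 3.** *For disjoint blocks $S,T$ there is a distribution $\rho$ on stochastic matrices $\kappa$ from $S$ to $T$ with the following property. Given $\theta_S$, the conditional distributions $\theta_{T\mid S=x}$ with $\theta_S(x)>0$ are jointly distributed as the corresponding rows $\kappa_x$ under $\rho$. Moreover, $C(m)=\int\kappa^m\,d\rho$.*

*Proof.* Equation (4) holds for every $k$, and polynomials are dense in the continuous functions on $\Delta_S$. Hence, almost surely,

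$$\mathbb E[\theta_{ST}^m\mid\theta_S]=C(m)\,\theta_S^{m_S}.$$

If $m$ vanishes outside the rows with $\theta_S(x)>0$, we may divide by $\theta_S^{m_S}$. Thus the conditional moments of those rows of $\theta_{T\mid S}$ are the constants $C(m)$. Take $\rho$ to be the law of $\theta_{T\mid S}$ given that $\theta_S$ is positive. Its moments are the numbers $C(m)$, and moments determine the laws in question. ∎

We have thus derived global parameter independence.

### 3.3 Consistent Quotients Have Full Support

Assume now that the criterion is also consistent. We show that the support of $\mu_S$ is all of $\Delta_S$.

Let $K_S$ be the set of positive distributions in the support of $\mu_S$. It is nonempty. For $\theta\in\Delta_S$ define

$$J_S(\theta)=\inf_{\eta\in K_S}\Big(-\sum_x\theta(x)\log\eta(x)\Big),\qquad I_S(\theta)=J_S(\theta)-H(\theta)=\inf_{\eta\in K_S}\mathrm{KL}(\theta\|\eta).$$

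As an infimum of linear functions, $J_S$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence $J_S$ and $I_S$ are continuous. The function $I_S$ is nonnegative and vanishes exactly on the closure of $K_S$, so our goal is to show that $I_S=0$.

If $m/N$ tends to a positive $\theta$, where $N=|m|\to\infty$, then

$$-\tfrac1N\log M_S(m)\to J_S(\theta).\tag{5}$$

Indeed, once all counts are nonzero, only positive distributions contribute to the integral, so $M_S(m)\le\exp(-NJ_S(m/N))$. The matching lower bound follows by integrating over a small neighborhood of any $\eta\in K_S$.

It is convenient to treat $I$ like an entropy. For a list $W$ of jointly distributed random variables, each with a declared number of values, $I(W)$ denotes the value of $I$ at their joint law. A variable may be listed twice. For example, $(X,X)$ stands for a variable and a twin that always take the same value.

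**Lemma 4.** *If $T$ and $U$ are conditionally independent given $S$, then*

$$I(S,T,U)+I(S)=I(S,T)+I(S,U).\tag{6}$$

*Proof.* Let $G$ be the fork $T\leftarrow S\to U$, and draw the rows from a positive $\theta$. By (3) and (5), almost surely

$$\frac1N\log\frac{Q(D_{STU})}{Q_G(D)}\to R(\theta):=J_{ST}+J_{SU}-J_S-J_{STU},$$

with each term evaluated at the corresponding marginal of $\theta$. Consistency gives $R\ge0$ when $\theta$ is faithful to a complete DAG, and $R\le0$ when it is faithful to $G$.

Almost every parameter value of a DAG gives a positive distribution faithful to it (Meek, 1995). By continuity, $R\ge0$ on the whole simplex and $R\le0$ on the whole model of $G$. So $R=0$ on this model. The entropy terms cancel there, which leaves (6). ∎

Next we show that, up to terms depending on single variables, $I$ is unchanged when a block is collapsed into one variable. This determines its form.

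**Lemma 5.** *There is a constant $\gamma$ such that, for all jointly distributed variables,*

$$I(X_1,\ldots,X_n)=\sum_iI(X_i)+\gamma\Big(\sum_iH(X_i)-H(X_1,\ldots,X_n)\Big).\tag{7}$$

*Proof.* Put $d(X)=I(X,X)-I(X)$ and

$$\Phi(X_1,\ldots,X_n)=I(X_1,\ldots,X_n)-\sum_id(X_i).$$

Then $\Phi$ also satisfies (6).

Suppose that $X$ is a function of the list $W$. Two copies of $X$ are independent given $W$, and one copy is independent of $W$ given the other. Applying (6) to these two statements gives

$$I(W,X)-I(W)=I(W,X,X)-I(W,X)=d(X).$$

Thus $\Phi(W,X)=\Phi(W)$. If $W$ and $W'$ are functions of each other, it follows that $\Phi(W)=\Phi(W,W')=\Phi(W')$.

So $\Phi(W)$ depends only on the nonzero probabilities of the values of $W$, and we may write it as $\Phi(p_1,\ldots,p_k)$. This function is symmetric and continuous. Taking $W$ empty above shows that $\Phi(1)=0$.

Fix $t\in[0,1]$ and let

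$$g(p)=\Phi(tp,(1-t)p,1-p)-\Phi(p,1-p).$$

Let $A$ be a set of values of $W$ with total probability $p$, and let $B$ indicate whether $W\in A$. Let $X$ be an independent coin with bias $t$ when $W\in A$, and a constant otherwise. Then $X$ is independent of $W$ given $B$, so

$$\Phi(W,X)-\Phi(W)=\Phi(B,X)-\Phi(B)=g(p).$$

In words, splitting every value in $A$ in the proportions $t$ and $1-t$ changes $\Phi$ by $g(p)$.

Two values can be split together or in turn, so $g(p+p')=g(p)+g(p')$ whenever $p+p'\le1$. Continuity gives $g(p)=p\,g(1)$, that is,

$$\Phi(tp_1,(1-t)p_1,p_2,\ldots,p_k)=\Phi(p_1,\ldots,p_k)+p_1\Phi(t,1-t).$$

By the theorem of Faddeev (1956), every symmetric continuous real function of finite probability vectors that obeys this rule is a constant multiple of $H$. Write $\Phi=-\gamma H$. For one variable this says $d(X)=I(X)+\gamma H(X)$, and (7) follows. ∎

**Lemma 6.** *The support of $\mu_S$ is $\Delta_S$ for every block $S$.*

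*Proof.* We first show that $\gamma=0$. If the law of $X$ lies in $K_X$, then $0\le I(X,X)=\gamma H(X)$ and $H(X)>0$. So $\gamma\ge0$.

Suppose that $\gamma>0$, and let $X,Y$ be binary. By (7), every member of $K_{XY}$ is a product distribution. Hence, for the measure $\rho$ of Lemma 3, almost every positive matrix $\kappa$ has two equal rows.

Let $m$ be a table with four nonzero counts and margins $a=m_X$, $b=m_Y$. Only positive matrices contribute to $C(m)=\int\kappa^m\,d\rho$. Thus the Bayes factor for an arc between $X$ and $Y$,

$$\frac{M_{XY}(m)}{M_X(a)M_Y(b)}=\frac{C(m)}{M_Y(b)},$$

depends only on $b$. By symmetry it also depends only on $a$. Any two margins with the same total and all entries at least 2 belong to a table with four nonzero counts. So on such tables the Bayes factor depends only on $N$.

Under every positive distribution, the four counts are eventually nonzero. The criterion therefore cannot be consistent for both dependent and independent pairs. This contradiction shows that $\gamma=0$.

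It remains to show that $I(Y)=0$ for every single variable $Y$. Let $X$ be binary. By Lemma 3, in the coordinates $(\theta_X,\kappa)$ we have $K_{XY}=K_X\times L$, where $L$ is the set of positive matrices in the support of $\rho$. Equation (7) and the chain rule for divergence give, for every joint law $\theta$,

$$I_Y(\theta_Y)=I_{XY}(\theta)-I_X(\theta_X)=\inf_{\kappa\in L}\sum_x\theta_X(x)\,\mathrm{KL}(\theta_{Y\mid x}\|\kappa_x).$$

Taking $X=1$ with probability one shows that $I_Y(\eta)=\inf_{\kappa\in L}\mathrm{KL}(\eta\|\kappa_1)$ for all $\eta$. Taking $X=1$ with probability $p$ then shows that, for all $\eta$ and $\eta'$,

$$I_Y(p\eta+(1-p)\eta')\ge p\,I_Y(\eta).$$

Fix $\zeta\in K_Y$. Since $\zeta$ is positive, for every $\eta$ we can write $\zeta=p\eta+(1-p)\eta'$ with $p>0$ and $\eta'\in\Delta_Y$. The left side is then zero, so $I_Y(\eta)=0$. By (7), $I_S=0$ for all $S$. ∎

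### 3.4 The Prior Is Dirichlet

To identify $\mu_S$, we add one binary variable and compute a posterior moment in two ways. This will show that predictions are linear in the counts. The passage from linear predictions to Dirichlet priors goes back to W. E. Johnson (see Zabell, 1982).

**Lemma 7.** *There is a number $\alpha>0$ such that, for every nonempty block $S$, the restriction of $\mu_S$ to the positive distributions is a positive multiple of a Dirichlet distribution whose parameters $w_x^S$ sum to $\alpha$.*

*Proof.* Let $S$ have $q$ values, and let $Y$ be an additional binary variable. Denote by $u(a)\in\mathbb R^q$ the posterior mean of $\theta_S$ given counts $a$. Denote by $v(b)$ the posterior mean of $\theta_Y(1)$ given counts $b$.

For a $q\times2$ table $m$ with margins $a$ and $b$, let $z_x(m)$ be the posterior mean of $\theta_{SY}(x,1)$. By (4), applied in both directions, the posterior means of $\theta_S$ and $\theta_Y(1)$ given $m$ are $u(a)$ and $v(b)$. In particular, $\sum_xz_x(m)=v(b)$.

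*Step 1: an identity.* Consider the posterior mean of the vector $\theta_Y(1)\,\theta_S$ given $m$. We can expand either $\theta_Y(1)$ or the entries of $\theta_S$ as sums of cell probabilities, and treat the cell as one further observation. The two expansions give

$$\sum_xz_x(m)\,u(a+e_x)=v(b+e_1)\,z(m)+v(b+e_2)\,\big(u(a)-z(m)\big).$$

Subtract this identity for two tables $m,m'$ with the same margins. With $\delta=z(m)-z(m')$ we obtain

$$\sum_x\delta_x\,u(a+e_x)=\lambda(b)\,\delta,\qquad\lambda(b)=v(b+e_1)-v(b+e_2).\tag{8}$$

The entries of $\delta$ sum to zero. The number $\lambda(b)$ equals the posterior variance of $\theta_Y(1)$ divided by $v(b)(1-v(b))$, so it is positive by Lemma 6.

From now on take $b=(\lfloor N/2\rfloor,\lceil N/2\rceil)$, and write $\lambda_N=\lambda(b)$. This number does not depend on $S$.

*Step 2: the differences span.* Call $a$ *balanced* if $a_x\ge|a|/(2q)$ for all $x$. Let $a$ be balanced, with $|a|=N$. Choose a table $m^0$ with margins $a,b$ whose entries in row $x$ are within 1 of $a_x/2$. For $x<q$ put

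$$m^x=m^0+\lfloor N/(8q)\rfloor\,(e_{x1}-e_{x2}-e_{q1}+e_{q2}).$$

These tables have the same margins, and for large $N$ all their entries are at least $N/(10q)$.

Uniformly over such tables $m$, the posterior mean of $\theta_{SY}$ differs from $m/N$ by $o(1)$. By compactness, it suffices to check this when $m/N$ converges to a positive $\theta$. The posterior is proportional to $\exp(-N\,\mathrm{KL}(m/N\|\eta))\,d\mu_{SY}(\eta)$. Outside any given neighborhood of $\theta$, the divergence is eventually at least some $2c>0$. On a smaller neighborhood it is eventually at most $c$, and that neighborhood has nonzero prior mass by Lemma 6. So the posterior concentrates at $\theta$.

It follows that $z(m^x)-z(m^0)\to(e_x-e_q)/(8q)$, uniformly in balanced $a$. For large $N$, these differences therefore form a basis of the vectors whose entries sum to zero. By linearity, (8) holds for $\delta=e_x-e_{x'}$:

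$$u(a+e_x)-u(a+e_{x'})=\lambda_N(e_x-e_{x'}).$$

Average over $x'$ with weights $u_{x'}(a)$, and use $\sum_{x'}u_{x'}(a)\,u(a+e_{x'})=u(a)$. For all balanced $a$ with $N=|a|$ large, we obtain

$$u(a+e_x)=(1-\lambda_N)\,u(a)+\lambda_Ne_x.\tag{9}$$

*Step 3: predictions are linear.* For large $N$, choose $a$ of total $N$ such that $a$, $a+e_1$ and $a+e_2$ are balanced. Computing $u(a+e_1+e_2)$ from (9) in the two possible orders gives

$$(1-\lambda_{N+1})\lambda_N=\lambda_{N+1}.$$

Thus $1/\lambda_{N+1}=1/\lambda_N+1$. Hence $\lambda_N=1/(\alpha+N+1)$ for all large $N$, with a real number $\alpha$ that does not depend on $S$. Equation (9) now says that

$$w(a)=(\alpha+|a|)\,u(a)-a$$

is unchanged when a unit vector is added to a large balanced $a$.

*Step 4: the measure.* Let $a^0=\ell\mathbf1$ with $\ell$ large, and put $w=w(a^0)$. The entries of $w$ sum to $\alpha$, and those of $a^0+w$ are positive. Consider any

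$$a=a^0+\sum_xj_x(\mathbf1+e_x),\qquad j_x\in\{0,1,2,\ldots\}.$$

Move from $a^0$ to $a$ in unit steps, completing one vector $\mathbf1+e_x$ at a time. After $t$ completed vectors and part of the next, each entry is at least $\ell+t$, and the total is at most

$$q\ell+(t+1)(q+1)\le2q(\ell+t).$$

So every point $a'$ on this path is balanced, and $u(a')=(a'+w)/(|a'|+\alpha)$. Multiplying the predictive probabilities along the path shows that $\theta^{a-a^0}$ has the same mean under the posterior given $a^0$ as under $\mathrm{Dir}(a^0+w)$.

These means are all the moments of the bounded vector with entries $\theta(x)\prod_{x'}\theta(x')$. This vector determines a positive $\theta$ by normalization, and both measures are concentrated on positive distributions. The two measures are therefore equal.

Dividing by $\theta^{a^0}$, we find that on the positive distributions $\mu_S$ has a density proportional to $\prod_x\theta(x)^{w_x-1}$. Since $\mu_S$ is finite, every $w_x$ is positive, and so is $\alpha$. ∎

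**Lemma 8.** *Each $\mu_S$ is concentrated on the positive distributions.*

*Proof.* Suppose that, with nonzero prior probability, the set of values $x$ with $\theta_S(x)>0$ is exactly $A$. Add a binary variable $Y$, and apply Lemma 7 to both $SY$ and $Y$.

Under a Dirichlet distribution the rows of the conditional table are independent and Dirichlet. Hence the measure $\rho$ of Lemma 3 is at least a positive multiple of $\bigotimes_x\mathrm{Dir}(w_{x1}^{SY},w_{x2}^{SY})$.

Fix $y\in\{1,2\}$. If $\theta_S$ has support $A$ and $0<\theta_{Y\mid x}(y)<\varepsilon$ for all $x\in A$, then $0<\theta_Y(y)<\varepsilon$. By Lemma 3, there is a $c>0$ such that, for small $\varepsilon$,

$$\mu_Y\{0<\theta_Y(y)<\varepsilon\}\ge c\,\varepsilon^{\sum_{x\in A}w_{xy}^{SY}}.$$

By Lemma 7, the left side is $O(\varepsilon^{w_y^Y})$. Hence $w_y^Y\le\sum_{x\in A}w_{xy}^{SY}$. Summing over $y$ gives

$$\alpha\le\sum_{x\in A}\sum_yw_{xy}^{SY}.$$

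The numbers $w_{xy}^{SY}$ are positive and their full sum is $\alpha$. So $A$ contains every value of $S$. ∎

*Proof of Theorem 1.* By Lemmas 7 and 8, $\mu_S=\mathrm{Dir}(\alpha\pi_S)$ with $\pi_S=w^S/\alpha$. The distribution $\pi_S$ is the law of a single row under $Q$, so these distributions agree under marginalization and reordering. Thus $Q$ has the form (1), and by (2) the criterion is BDe.

Relabeling the values of the individual variables can take any configuration of $S$ to any other. So BDe is label invariant exactly when every $\pi_S$ is uniform. ∎

### 3.5 Normalized Regular Quotients Are Trivial

Codes based on NML are normalized separately at each sample size, so Theorem 1 does not apply to them. One might hope that this freedom allows a variant of qNML that is a true distribution and remains regular. We show that it does not.

**Definition 3** (Suzuki, 2017)**.** A decomposable criterion is *regular* if $f(D_i\mid D_S)\ge f(D_i\mid D_{S'})$ whenever $S\subset S'$ and the empirical conditional entropies satisfy $H_N(X_i\mid S)\le H_N(X_i\mid S')$.

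**Theorem 2.** *Suppose that a decomposable criterion is score equivalent, regular and normalized at sample size $N$. Then on every data set with $N$ rows it gives all structures the same score.*

*Proof.* The parent columns $D_S$ partition the rows according to their configurations. Let $y$ be a column that is constant on each class of this partition. Adding $y$ as a parent leaves the empirical conditional entropy unchanged, so regularity gives

$$f(x\mid D_S,y)\le f(x\mid D_S)$$

for every child column $x$. By (2) and Lemma 1, both sides sum to one over $x$. They are therefore equal.

If $D_S$ and $D_T$ induce the same partition $\sigma$, it follows that

$$f(x\mid D_S)=f(x\mid D_S,D_T)=f(x\mid D_T).$$

We may thus write $f(x\mid\sigma)$.

Let $\iota=(1,2,\ldots,N)$ be a column of a variable with $N+1$ values. It induces the finest partition $\sigma_0$. Put $\nu(x)=f(x\mid\sigma_0)$ and $h(\sigma)=1/f(\iota\mid\sigma)$, and let $\sigma\wedge x$ be the refinement of $\sigma$ by the column $x$. Evaluating $Q(D_S,x,\iota)/Q(D_S)$ by (2) in the two possible orders gives

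$$f(x\mid\sigma)\,h(\sigma)=\nu(x)\,h(\sigma\wedge x).\tag{10}$$

Sum over binary columns $x$ to obtain

$$h(\sigma)=\sum_x\nu(x)\,h(\sigma\wedge x).$$

The weights are positive and sum to one. If $\sigma\ne\sigma_0$, then some $\sigma\wedge x$ is strictly finer than $\sigma$. Induction from finer to coarser partitions shows that $h(\sigma)=h(\sigma_0)$ for all $\sigma$. By (10), $f(x\mid\sigma)=\nu(x)$ for every column $x$. So no local score depends on the parents. ∎

In particular, no Bayesian criterion that ever distinguishes two structures is decomposable, score equivalent and regular. This conclusion does not require consistency.

### 3.6 BGe Is Unique for Gaussian Networks

The argument with twins does not depend on the variables being discrete. Consider linear Gaussian networks with zero means. In Definitions 1 and 2, let the columns be real vectors, let $f$ be measurable, and read $Q_G$ as a density, with identities understood almost everywhere. The *BGe* criterion is the quotient (2) in which $Q$ comes from a Wishart prior on the precision matrix $W$.

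We use the following theorem of Geiger and Heckerman (2002). A random positive definite matrix $W$ of order at least three with a positive density is Wishart if, for every division of the indices into two sets $S$ and $T$, the matrix $W_{SS}-W_{ST}W_{TT}^{-1}W_{TS}$ is independent of $(W_{ST},W_{TT})$.

**Theorem 3.** *Suppose that a decomposable criterion for zero-mean Gaussian networks is Bayesian and score equivalent, and that the priors of complete networks have positive continuous densities. Then it is BGe.*

*Proof.* Lemmas 1 and 2 hold with the same proofs, with sums replaced by integrals. Let $\Sigma_S$ be the covariance matrix of $S$, and let $\kappa(\cdot\mid z)$ be the conditional law of $T$ given $S=z$.

By the law of large numbers, $\Sigma_S$ is almost surely a function of the rows of $D_S$ after the $N$th. Lemma 2 therefore makes $D_T^N$ independent of $\Sigma_S$ given $D_S^N$. Also, $\kappa$ is independent of $D_S^N$ given $\Sigma_S$, and the joint law of $(\Sigma_S,D_S^N)$ has the same null sets as the product of the prior and Lebesgue measure.

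Hence, for boxes $B_1,\ldots,B_N$ with rational corners,

$$\mathbb E\Big[\prod_{t=1}^N\kappa(B_t\mid z_t)\;\Big|\;\Sigma_S\Big]$$

is almost surely constant for almost every $(z_1,\ldots,z_N)$. By continuity in the $z_t$, this holds for every $(z_1,\ldots,z_N)$. These bounded functions of $\kappa$ are closed under multiplication and generate the Borel sets of its parameter space. So $\kappa$ is independent of $\Sigma_S$.

Now $\Sigma_S^{-1}=W_{SS}-W_{ST}W_{TT}^{-1}W_{TS}$, and $\kappa$ is parametrized by $(W_{ST},W_{TT})$. The quoted theorem shows that $W$ is Wishart for three or more variables. Smaller blocks follow by marginalization, and (2) completes the proof. ∎

## 4 EXAMPLES

Table 1 lists the properties of some familiar criteria. For fNML and qNML, see Silander et al. (2018). For NML, regularity means that parents which do not raise the maximized likelihood never raise the score. This holds because the normalizing constant cannot decrease when the model is enlarged.

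**Table 1:** Properties of five criteria.

| Criterion | Decomposable | Score equivalent | Regular | Normalized | Bayesian |
|---|---|---|---|---|---|
| BDeu | yes | yes | no | yes | yes |
| Jeffreys' prior on each row | yes | no | yes | yes | yes |
| fNML | yes | no | yes | yes | no |
| qNML | yes | yes | yes | no | no |
| NML | no | yes | yes | yes | no |

Any three of the first four properties occur together in some row. Theorem 2 shows that all four cannot.

Each hypothesis of Theorem 1 is needed as well.

- **Score equivalence.** Jeffreys' prior on each row gives a decomposable, Bayesian and consistent criterion.
- **Decomposability.** The average of the BDeu marginal likelihoods for $\alpha=1$ and $\alpha=2$ is Bayesian, score equivalent and consistent.
- **Consistency.** The criterion $f(D_i\mid D_{G_i})=r_i^{-N}$ is decomposable, Bayesian and score equivalent.
- **Being Bayesian.** Normalization is not a substitute. Let $Q(D_S)$ be the average of (1) over $\alpha\in\{1,2\}$ with uniform $\pi_S$, and define $f$ by (2). This criterion is decomposable, score equivalent and normalized at every $N$. Under positive distributions its score differs from BDeu by $O(1)$, so it is consistent. It is not BDe, since the mixture is not Dirichlet.

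Finally, the proofs use the requirement in Definition 1 that one formula serve all variables, since this supplies the twins. Some requirement on the domain is necessary. With only two variables, any prior on their joint distribution gives a decomposable and score equivalent marginal likelihood, if the empty graph receives the product of the two marginal priors. Our theorems do not cover scores designed for one fixed list of named variables.

## 5 CONCLUSION

Decomposability and score equivalence force a criterion to be a quotient, and few quotients are marginal likelihoods. Among consistent, label invariant Bayesian criteria, these two properties leave only BDeu and the choice of its hyperparameter. No hierarchical or other prior can therefore repair BDeu while retaining both. Regularity cannot be recovered even with codes that depend on the sample size. The failure of qNML to be a distribution is thus necessary for a nontrivial criterion with its other properties.
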